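# An Algorithmic Union Bound for Weighted Sums of Bernoulli Trials

Claude

*Autonomous unpublished manuscript*

**Keywords:** derandomization, conditional probabilities, union bound, randomized rounding, integer programming

## Abstract

Given $m$ linear inequalities in $n$ independent Bernoulli trials with rational weights in $[0,1]$, Srivastav and Stangier construct a point satisfying all of them in $O(mn^2\log\frac{mn}{\epsilon})$ time, provided that the Chernoff-Hoeffding bounds on the failure probabilities sum to less than $1-\epsilon$. We remove the large deviation bounds from the hypothesis. It suffices that the *true* failure probabilities sum to at most $1-\epsilon$, and the weights may be arbitrary rationals. Our deterministic algorithm performs $O(n+N\log\Lambda+m\Lambda^c)$ arithmetic operations, where $N$ is the number of nonzero weights, $\Lambda=1/\epsilon+\log 2m$, and $c$ is a large absolute constant. For fixed $\epsilon$ and $n\ge\Lambda^c$ this is $O(mn\log\log m)$. It is $O(mn)$ if, in addition, the rows are sorted or the success probabilities are bounded away from 0 and 1. Unless P = NP, the dependence on $1/\epsilon$ cannot be made polylogarithmic. Under the original hypothesis a short separate argument gives the time $O(mn+m\log\frac1\epsilon)$.

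## 1 Introduction

Let $X_1,\dots,X_n$ be independent $0$–$1$ random variables with rational means $p_j$. For a rational $m\times n$ matrix $(w_{ij})$ and rational numbers $b_i$ put $\psi_i=\sum_j w_{ij}X_j$, and let $E_i$ be the event "$\psi_i\le b_i$". Since weights may be negative, this includes lower bounds on weighted sums. A typical analysis of randomized rounding shows that

$$\sum_{i=1}^m \mathbb P(E_i^c)\le 1-\epsilon \tag{1}$$

for some $0<\epsilon<1$, and concludes that $\bigcap_iE_i$ contains a point. We wish to find such a point deterministically, in about the time needed to read the matrix.

The standard tool is the method of conditional probabilities with pessimistic estimators [19]. It starts from upper bounds $f_i\ge\mathbb P(E_i^c)$ obtained by exponential moments, and it needs the stronger hypothesis

$$\sum_{i=1}^m f_i\le 1-\epsilon. \tag{2}$$

The closest earlier results are the following.

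- Under (2), Raghavan's algorithm [19] takes $O(mn)$ time for $0$–$1$ weights and integer deviations. Srivastav and Stangier [22] handle rational weights in $[0,1]$ in $O(mn^2\log\frac{mn}\epsilon)$ time, and ask how far the gap to $O(mn)$ can be closed. For deviations of Chernoff type, Doerr [5] obtains $O(mn\log n)$ time. Ghaffari and Grunau [8] attain such deviations up to constant factors in parallel, with nearly linear work.

- Under (1), the conditional probabilities are #P-hard to compute. The knapsack counting schemes of Gopalan, Klivans and Meka [10] and of Štefankovič, Vempala and Vigoda [23] tabulate approximations to them, and a polynomial-time algorithm can be derived from such tables. But the errors of $n$ layers accumulate, so the tables have size at least quadratic in $n$ for each row. Faster counting schemes are known: Jin, Park and Saha achieve $\tilde O(n^{12/5}\epsilon^{-7/5})$ deterministically [12] and $\tilde O(n\epsilon^{-2})$ with randomization [13].

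- One can also construct small sample spaces which fool the $m$ tests; see Giliberti and Harris [9]. The guarantee there is additive, and an error of order $\epsilon/m$ for each event costs further powers of $m$.

We know of no earlier algorithm which works under (1) in nearly linear time, even for fixed $\epsilon$. Let $N$ be the number of nonzero weights and put $\Lambda=1/\epsilon+\log_2 2m$. Our main result (Theorem 2.14) is the following.

*Whenever (1) holds, a point of $\bigcap_iE_i$ can be constructed deterministically in $O(n+N\log\Lambda+m\Lambda^c)$ time, where $c$ is an absolute constant. The factor $\log\Lambda$ can be dropped if the rows are given in sorted order, or if the $p_j$ are bounded away from 0 and 1.*

The algorithm does not need to know how (1) was proved. It is therefore an algorithmic version of every tail inequality for weighted Bernoulli sums at once. Section 3 applies it to two inequalities which are stronger than their exponential moment counterparts, and shows that polylogarithmic dependence on $1/\epsilon$ would imply P = NP.

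The constant $c$ is large, so the gain in running time concerns long rows and not too small $\epsilon$. For completeness we show that under (2), with the Hoeffding or Angluin-Valiant bounds, $O(mn+m\log\frac1\epsilon)$ time suffices for all values of the parameters (Theorem 2.15). That argument is elementary.

In the main proof each inequality has a gambler who places fair bets on the $X_j$. He starts with little more than $\mathbb P(E_i^c)$, and he must own at least 1 at the end if $E_i$ fails. He follows a simple formula which costs constant time per variable, and recomputes its coefficients only when the partial sum has moved noticeably. The outcomes are chosen by our algorithm and not by chance, so they might force a recomputation at every step. We prevent this by arranging that each forced recomputation earns the gambler a definite relative profit. After $\Lambda^{O(1)}$ of them he owns 1 and can stop.

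Several ingredients have precedents. The description of probabilities by betting strategies is that of Shafer and Vovk [21]. The separation of large from small weights follows the critical index method [20], and the small weights are treated by Lindeberg's replacement argument. Other sources are named where they are used.

As in [22], time is the number of arithmetic operations and comparisons on a unit-cost RAM. Rational inputs are pairs of integers, and the matrix is given by its nonzero entries. All numbers which occur have encoding length polynomial in the input length and $1/\epsilon$. So the algorithm is strongly polynomial when $1/\epsilon$ is polynomially bounded in $m$ and $n$.

## 2 The Algorithmic Union Bound

### 2.1 Large Deviation Inequalities

We first recall the bounds used in (2). They are due to Hoeffding [11] and to Angluin and Valiant; see [17, Section 5].

**Theorem 2.1** *Let $\psi=\sum_{j=1}^n w_jX_j$ with $w_j\in[0,1]$. Let $\mu=\mathbb E\psi$ and $b$ be distinct numbers in $(0,n)$, and put $\lambda=|b-\mu|$. The probability of "$\psi\ge b$" (if $b>\mu$) or of "$\psi\le b$" (if $b<\mu$) is at most*

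$$f^*=\Big(\frac\mu b\Big)^b\Big(\frac{n-\mu}{n-b}\Big)^{n-b}.$$

*We have $f^*\le e^{-2\lambda^2/n}$. Moreover $f^*\le e^{-\lambda^2/(3\mu)}$ if $\mu<b\le2\mu$, and $f^*\le e^{-\lambda^2/(2\mu)}$ if $b<\mu$.*

Exponential moments can miss the true probability by an arbitrarily large factor. Take $\psi=4\ell X_1+X_2+X_3$ with $p_1=4^{-\ell}$ and $p_2=p_3=2^{-\ell}$, where $\ell\ge1$. Then $\mathbb P(\psi\ge2)\le2\cdot4^{-\ell}$, whereas for every $t\ge0$

$$e^{-2t}\,\mathbb Ee^{t\psi}\ge\max\big(e^{-2t},\,4^{-\ell}e^{(4\ell-2)t}\big)\ge\tfrac12 .$$

Hypothesis (2) admits one event of this kind, while (1) with $\epsilon=\frac12$ admits $4^{\ell-1}$ of them.

In the main proof, large deviation bounds serve only to discard negligible events. The following standard facts suffice.

**Lemma 2.2** *Let $Y$ be a sum of independent random variables $Y_j$.*

*(a) If $0\le Y_j\le1$ and $\mu=\mathbb EY$, then $\mathbb P(Y\le\mu/2)\le e^{-\mu/8}$, and $\mathbb P(Y\ge k)\le2^{-k}e^\mu$ for all $k$.*

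*(b) If $|Y_j|\le1$ and $\mathbb EY_j=0$, then $\mathbb Ee^Y\le e^{\operatorname{Var}Y}$.*

### 2.2 Fair Estimators and Smooth Functions

Variables with $p_j\in\{0,1\}$ are constants and are fixed in advance.

**Definition 2.3** *(Fair Estimator) A fair estimator for an event $E^c\subseteq\{0,1\}^n$ consists of a rational initial capital $C_0$ and rational stakes $s_j=s_j(x_1,\dots,x_{j-1})$ such that the capitals*

$$C_j=C_{j-1}+s_j\,(x_j-p_j)$$

*satisfy $C_n(x)\ge\mathbf 1_{E^c}(x)$ for every $x$. Its cost is the worst-case total time needed to compute $C_0$ and the stakes while $x$ is revealed. Variables of weight zero receive the stake zero and are skipped.*

**Algorithm STAKES**

INPUT: Fair estimators for $E_1^c,\dots,E_m^c$.

OUTPUT: A vector $x\in\{0,1\}^n$.

For $j=1,\dots,n$ add up the stakes on $x_j$. Set $x_j=0$ if the sum is nonnegative, and $x_j=1$ otherwise.

The sum of the capitals never increases. This gives:

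**Lemma 2.4** *The number of events $E_i$ which fail at the output of STAKES is at most the sum of the initial capitals. The running time is $O(n+m+N)$ plus the costs of the estimators.* □

From now on $K$ is an integer which exceeds a sufficiently large absolute constant. We put

$$\delta=2^{-K},\qquad \tau=K^{-7},\qquad L=4K^{20},\qquad k=K^{21},\qquad \theta=\frac1{Kk^2}.$$

Constants in $O(\cdot)$ are absolute, and a term $O(\cdot)$ may have either sign. We write $u\lesssim v$ for $u\le(1+O(1/K))\,v+O(\delta)$. This relation will be chained only a bounded number of times.

Let $\varphi(z)=\frac12$ for $z\le-1$, let $\varphi(z)=1$ for $z\ge0$, and let $\varphi(z)=\frac12+70\int_0^{z+1}u^3(1-u)^3du$ in between. This is a nondecreasing piecewise polynomial with three continuous derivatives. Put $g(y)=\varphi(y/K)^K$. Then $\delta\le g\le1$ and

$$\mathbf 1[y\ge0]\le g(y)\le\delta+\mathbf 1[y>-K]. \tag{3}$$

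The *profile* of a random variable $Y$ with finitely many atoms is the function $f(y)=\mathbb E\,g(y+Y)$. If the law of $Y$ is rational and has $K^{O(1)}$ atoms, then $f$, $f'$ and $f''$ can be evaluated exactly in $K^{O(1)}$ time.

**Lemma 2.5** *Every profile satisfies $\delta\le f\le1$ and $|f^{(i)}|=O(f)$ for $i=1,2,3$. For $|D|\le1$ we have $f(y+D)=e^{O(|D|)}f(y)$ and*

$$f(y+D)=f(y)+f'(y)D+\tfrac12f''(y)D^2+O(|D|^3)f(y).$$

**Proof.** The $i$-th derivative of $\ln g$ is $K^{1-i}(\ln\varphi)^{(i)}(y/K)=O(1)$. Hence $|g^{(i)}|=O(g)$, and averaging preserves this. The rest is Taylor's theorem. □

The next lemma is the usual sparsification step of knapsack counting [10, 23].

**Lemma 2.6** *Let the law of $Y$ be given by $s$ atoms, and let $0<\xi\le1$ be rational. In time polynomial in $s$, $K$ and $1/\xi$ one can compute a law on $O(K/\xi)$ of these atoms whose profile $\tilde f$ satisfies $f\le\tilde f\le(1+2\xi)f$, where $f$ is the profile of $Y$.*

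**Proof.** Sort the atoms decreasingly, and let $P_i$ be the mass of the first $i$ of them. Group the indices $i$ according to the interval $[(1+\xi)^t,(1+\xi)^{t+1})$, $t\in\mathbb Z$, which contains $(P_i+\delta)/\delta$. There are $O(K/\xi)$ groups. Move the mass of each group to its largest atom.

An upper half-line of old mass $P$ now has mass between $P$ and $(1+\xi)P+\xi\delta$. Since $g$ is nondecreasing with values in $[0,1]$, integration over its level sets gives $f\le\tilde f\le(1+\xi)f+\xi\delta$. Finally $\delta\le f$. □

### 2.3 A Normal Form for One Inequality

Until the end of the proof of Theorem 2.13 we consider one sum $\psi=\sum_{j=1}^dw_jX_j$ with nonzero weights, and put $q=\mathbb P(\psi>b)$. Replacing $X_j$ by $1-X_j$ where necessary, we assume $0<p_j\le\frac12$. Write $v_j=p_j(1-p_j)$ and $p(I)=\sum_{j\in I}p_j$. We call $p(I)$ the *mass* of $I$. For $\sigma>0$ let

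$$Q(\sigma)=\sum_jv_j\min(1,w_j^2/\sigma^2).$$

If $Q(\sigma)$ is large, the threshold can be moved by many times $\sigma$ at a small relative cost. The proof uses the perturbation method of Chatterjee [3]. For related comparisons of nearby tails see [4, 16].

**Lemma 2.7** *If $Q(\sigma)\ge L$, then $\mathbb P(\psi>b-K^8\sigma)\lesssim q$.*

**Proof.** Put $Q=Q(\sigma)$, $u_j=\operatorname{sign}(w_j)\min(1,|w_j|/\sigma)$ and $\nu=1/(K^2\sqrt Q)$. Independently for each $j$, couple $X_j$ monotonically with a Bernoulli variable $X_j^+$ of mean $p_j+\nu u_jv_j$. For $\psi^+=\sum_j w_jX_j^+$ we have

$$\psi^+-\psi\ge\sigma\sum_j|u_j|\,\mathbf 1[X_j^+\ne X_j].$$

The last sum has mean $\nu Q\ge2K^8$. By Lemma 2.2(a) it is at least $K^8$ with probability at least $1-\delta$. Thus $\mathbb P(\psi>b-K^8\sigma)\le\mathbb P(\psi^+>b)+\delta$.

The density of the law of $X^+$ with respect to that of $X$ is $\prod_j(1+\nu u_j(X_j-p_j))\le e^Y$, where $Y=\nu\sum_ju_j(X_j-p_j)$. Lemma 2.2(b) gives $\mathbb Ee^{K^2Y}\le e$. Therefore

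$$\mathbb P(\psi^+>b)\le e^{1/K}q+\mathbb E\big(e^Y\mathbf 1[Y>1/K]\big)\le e^{1/K}q+e^{1-(K^2-1)/K}\le e^{1/K}q+\delta.\qquad\square$$

**Lemma 2.8** *In $O(d+1)$ time one can rescale the weights and change $b$, without changing the event "$\psi>b$", and split the indices into a head $H$ and a tail $T$ such that*

*(i) $p(H)\le2L$;*

*(ii) $|w_j|\le\tau$ for $j\in T$, and $V:=\sum_{j\in T}w_j^2v_j\le4L\tau^2=16K^6$;*

*(iii) $\mathbb P(\psi>b-K)\lesssim q$.*

**Proof.** *Case 1: $\sum_jv_j\le L$.* Let $T=\emptyset$. Multiply the inequality by $2K$ times a common denominator, so that $b$ and all weights become integer multiples of $2K$. Then increase $b$ by $K$. The event is unchanged, and the left side of (iii) equals $q$. Part (i) holds because $p_j\le2v_j$.

*Case 2: $\sum_jv_j>L$.* The function $Q$ is nonincreasing, and $Q(\min_j|w_j|)>L$. Let $\omega$ be the largest of the numbers $|w_j|$ with $Q(\omega)\ge L$. Binary search with linear-time medians finds $\omega$ in $O(d)$ time, because the discarded indices enter $Q$ only through two accumulated sums.

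Let $H=\{j:|w_j|>\omega\}$, and let $T$ be the rest. If $H\ne\emptyset$, then $\sum_{j\in H}v_j\le Q(\min_{j\in H}|w_j|)<L$, which gives (i).

Let $\sigma$ be the first of $\omega,2\omega,4\omega,\dots$ with $\sum_{j\in T}w_j^2v_j\le4L\sigma^2$. It is reached after $O(\log d)$ steps. We have $Q(\sigma)\ge L$. This is clear if $\sigma=\omega$, and otherwise $\sum_{j\in T}w_j^2v_j>L\sigma^2$ by minimality. Now multiply the inequality by $\tau/\sigma$. Then (ii) holds, and (iii) is Lemma 2.7. □

The head has small mass, but it may have many elements when the $p_j$ are small. The following procedure will be applied to it in two different ways.

**Algorithm CUT**

INPUT: A subset of $H$, arranged as a list.

OUTPUT: A partition of the list into consecutive *runs*.

In phase $s=0,1,2,\dots$ put $\beta_s=(\delta/k)(1+\theta)^s$, and do the following $k$ times: remove the shortest initial segment of mass greater than $\beta_s$, or the whole list if there is no such segment. Stop when the list is empty.

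The *body* of a run is the run without its last element. For $j$ removed in phase $s$, write $\beta(j)=\beta_s$, and let $I(j)$ be the set of elements removed in earlier phases. A body from phase $s$ has mass at most $\beta_s$.

**Lemma 2.9** *CUT produces $K^{O(1)}$ runs. For every $j$ and every set $R$ with $|R|<k$,*

$$\beta(j)\le\delta/k+\theta\,p(I(j)\setminus R). \tag{4}$$

*In particular $\beta(j)\le1$.*

**Proof.** A phase with $\beta_s\ge2L$ would empty the list, so there are $O(K/\theta)$ phases. Let $j$ belong to phase $s$. Each phase $s'<s$ has a run which is disjoint from $R$ and has mass greater than $\beta_{s'}$. Hence

$$p(I(j)\setminus R)\ge\sum_{s'<s}\beta_{s'}=(\beta_s-\delta/k)/\theta.$$

Finally $\delta/k+2L\theta\le1$. □

We record two facts for later use. Let $H'\subseteq H$, let $S=\{j\in H':X_j=1\}$, and put $\pi(R)=\mathbb P(S=R)$. By Lemma 2.2(a) and $p_j\le\frac12$,

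$$\mathbb P(|S|\ge k)\le2^{-k}e^{2L}\le\delta/4,\qquad p_j\pi(R)\le\pi(R\cup\{j\})\le2p_j\pi(R)\quad(j\in H'\setminus R). \tag{5}$$

We now round the head weights by rank. This resembles the grouping techniques of bin packing [7, 14], but the error has to be small relative to a tail probability.

**Lemma 2.10** *One can compute weights $w'_j\ge w_j$, with equality on $T$, and a partition of $H$ into $K^{O(1)}$ classes on which $w'$ is constant, such that $\psi'=\sum_jw_j'X_j$ satisfies*

$$\mathbb P(\psi'>z)\lesssim\mathbb P(\psi>z)\quad\text{for all }z.$$

*This takes $O(d+|H|\log K)+K^{O(1)}$ time, and $O(d)+K^{O(1)}$ time if the weights are sorted.*

**Proof.** Apply CUT to $H$ in order of decreasing signed weight. For $j$ in a body let $w_j'$ be the largest weight of its run. Last elements keep their weights. The classes are the nonempty bodies and the singletons formed by the last elements.

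By conditioning on the tail we may assume $T=\emptyset$. Use (5) with $H'=H$, and write $w(S)$ and $w'(S)$ for the two sums. Suppose that $|S|\le k$ and $w(S)\le z<w'(S)$. Raise the weights in $S$ one at a time, in list order, and let $j$ be the element at which the sum first exceeds $z$. Put $R=S\setminus\{j\}$, and let $l$ be the number of elements raised before $j$. Let $y=y(R,l)$ be the weight of $R$ with its first $l$ elements raised. Then $j$ belongs to

$$J(R,l)=\{j\in H\setminus R:\ w_j\le z-y<w'_j\}.$$

The intervals $[w_j,w_j')$ of elements in different runs are disjoint, and those of last elements are empty. So $J(R,l)$ lies in one body.

Suppose $J(R,l)$ contains some $j_0$. Each $i\in I(j_0)\setminus R$ has $w'_i\ge w'_{j_0}>z-y$, and hence $w'(R\cup\{i\})>z$. By (4) and (5),

$$\sum_{j\in J(R,l)}\pi(R\cup\{j\})\le2\beta(j_0)\pi(R)\le\frac{2\delta}k\pi(R)+2\theta\sum_{\substack{i\notin R\\ w'(R\cup\{i\})>z}}\pi(R\cup\{i\}).$$

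Sum this over all $R$ with $|R|<k$ and all $0\le l\le|R|$. A set arises as $R\cup\{i\}$ from at most $k^2$ triples $(R,l,i)$. Adding the probability of $|S|>k$, we obtain

$$\mathbb P(\psi\le z<\psi')\le3\delta+\frac2K\,\mathbb P(\psi'>z).$$

This proves the asserted inequality.

For sorted weights one scan finds the runs. Otherwise we use deferred sorting [15]. Consider the binary tree obtained by splitting $H$ repeatedly at the median weight, with ties broken by index. A node stores its unsorted elements and their mass, and it is split only when first visited. The end of a run is the first position where the prefix mass exceeds a known number, or the last position of the list. So one descent from the root finds it.

If there are $\rho$ runs, at most $\min(2^i,\rho)$ nodes of depth $i$ are split, each in $O(|H|/2^i)$ time. The splits thus take $O(|H|\log2\rho)$ time, and the descents take $O(\rho\log2|H|)=O(\rho^2+|H|)$. Afterwards every leaf lies within one run, and a scan assigns the classes and the new weights. □

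### 2.4 Loads and Blocks

We now write $w_j$ for $w_j'$. Define

$$Z_j=\begin{cases}w_jX_j&j\in H,\\ w_j(X_j-p_j)&j\in T,\end{cases}\qquad \Delta_j=\begin{cases}0&j\in H,\\ w_j^2v_j&j\in T,\end{cases}\qquad y_0=\sum_{j\in T}w_jp_j-b.$$

Let $F_j$ be the profile of $Z_{j+1}+\dots+Z_d$. These functions are used only in the analysis. Since $y_0+\sum_jZ_j=\psi'-b$, inequality (3) and Lemmas 2.8 and 2.10 give

$$g\Big(y_0+\sum_jZ_j\Big)\ge\mathbf 1[\psi>b],\qquad F_0(y_0)\lesssim q. \tag{6}$$

Apply CUT to each class separately, now in order of *decreasing index*. This takes $O(d)+K^{O(1)}$ time. From here on $\beta(j)$ and $I(j)$ refer to these calls. The *load* of an index is

$$a_j=p_j/\beta(j)\quad(j\in H),\qquad a_j=\Delta_j/\tau^2\quad(j\in T).$$

**Lemma 2.11** *(i) There is a fixed power $A$ of $K$ with $\sum_j\min(1,a_j)\le A$.*

*(ii) For $j\in H$ and all $y$ we have $p_j\le a_j$ and $p_jF_j(y+w_j)\le a_jF_j(y)$.*

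**Proof.** (i) The tail contributes at most $4L$. Each of the $K^{O(1)}$ runs contributes at most 2.

(ii) The first assertion follows from $\beta(j)\le1$. Let $H'$ consist of the indices greater than $j$ in the class of $j$. Then $I(j)\subseteq H'$. With $S$ as in (5), we have $F_j(y)=\mathbb Ef(y+w_j|S|)$ for a profile $f$. By (4) and (5),

$$\begin{aligned}\beta(j)F_j(y+w_j)&\le\frac\delta4+\sum_{|R|<k}\pi(R)\Big(\frac\delta k+\theta\sum_{i\in H'\setminus R}p_i\Big)f\big(y+w_j(|R|+1)\big)\\ &\le\frac\delta4+\frac\delta k+\theta kF_j(y).\end{aligned}$$

In the second step we used $p_i\pi(R)\le\pi(R\cup\{i\})$ and the fact that a set arises as $R\cup\{i\}$ at most $k$ times. As $F_j\ge\delta$, the right side is at most $F_j(y)$. □

We fix three more parameters, all of the form $K^{-O(1)}$:

$$\kappa=\frac1{KA},\qquad r=\frac\kappa K,\qquad\eta=\frac{\tau r^2}K.$$

For a set $J$ of indices write $a_J=\sum_{j\in J}a_j$ and $\Delta_J=\sum_{j\in J}\Delta_j$. Note that $\Delta_J\le\tau^2a_J$.

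An index with $a_j>\eta$ forms a *heavy block* by itself. The stretches between such indices are cut greedily into maximal intervals of load at most $\eta$, the *light blocks*. Two adjacent light blocks have total load greater than $\eta$. By Lemma 2.11(i) we obtain consecutive blocks $B_1,\dots,B_h$ with $h=O(A/\eta)$, and the light ones have total load at most $A$.

Each block $B$ is represented by one random variable $Z_B$. For a heavy block $\{j\}$ let $Z_B=Z_j$. For a light block, each $j\in B\cap H$ gives probability $p_j$ to the value $w_j$, and each $j\in B\cap T$ gives probability $a_j/2$ to each of the values $\pm\tau$. The remaining probability, at least $1-\eta$, goes to 0. Thus $Z_B$ has $K^{O(1)}$ atoms. For light $B$,

$$\mathbb Ef(y+Z_B)=f(y)+\sum_{j\in B}G_jf(y), \tag{7}$$

where

$$G_jf(y)=\begin{cases}p_j\big(f(y+w_j)-f(y)\big)&j\in H,\\[2pt] \frac{a_j}2\big(f(y+\tau)+f(y-\tau)-2f(y)\big)&j\in T.\end{cases}$$

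For a profile $f$ and $j\in T$, Lemma 2.5 shows that

$$G_jf=\tfrac12\Delta_jf''+O(\tau\Delta_j)f. \tag{8}$$

Let $Y_h=0$. For $t=h,\dots,1$ obtain $Y_{t-1}$ by applying Lemma 2.6 with $\xi=\eta^2$ to the independent sum $Y_t+Z_{B_t}$. All these laws are computed in $O(d)+K^{O(1)}$ time. Let $U_t$ be the profile of $Y_t$. Then $U_h=g$ and

$$\mathbb EU_t(y+Z_{B_t})\le U_{t-1}(y)\le(1+2\eta^2)\,\mathbb EU_t(y+Z_{B_t}). \tag{9}$$

**Lemma 2.12** *We have $U_0(y_0)\lesssim q$. If $B_t$ is light and $j\in B_t\cap H$, then $p_jU_t(y+w_j)=O(a_j)U_t(y)$ for all $y$.*

**Proof.** All estimates below are uniform in $y$. Let $B=\{i+1,\dots,l\}$ be a light block. For $j\in B$,

$$F_{j-1}=\mathbb EF_j(\cdot+Z_j)=F_j+G_jF_j+O(\tau\Delta_j)F_j. \tag{10}$$

This is exact for $j\in H$. For $j\in T$ it follows from Lemma 2.5 and (8), since $\mathbb EZ_j=0$, $\mathbb EZ_j^2=\Delta_j$ and $\mathbb E|Z_j|^3\le\tau\Delta_j$.

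By Lemma 2.11(ii) and (8), $G_jF_j=O(a_j)F_j$. Hence $F_{j-1}=(1+O(a_j))F_j$, and so $F_j=(1+O(a_B))F_l$ throughout the block. It follows that

$$p_jF_l(y+w_j)=O(a_j)F_l(y)\qquad(j\in B\cap H), \tag{11}$$

and that $G_jF_j-G_jF_l=O(a_Ba_j)F_l$ for all $j\in B$. Sum (10) over $B$ and use (7). Since $\mathbb EF_l(\cdot+Z_B)=(1+O(a_B))F_l$, we get

$$F_i=e^{O(\tau\Delta_B+a_B^2)}\,\mathbb EF_l(\cdot+Z_B).$$

For a heavy block the same identity holds without the error factor.

Uniform relative errors are preserved by averaging. Downward induction with (9) therefore gives, with $l$ the last index of $B_t$ (and $l=0$ for $t=0$),

$$U_t=e^{O(\tau V+\eta A+h\eta^2)}F_l=e^{O(1/K)}F_l.$$

The assertions now follow from (6) and (11). □

### 2.5 0–1 Random Variables

We can now describe the estimator. It keeps a capital $C$ and a position $y$. The position starts at $y_0$ and increases in step $j$ by the value $z_j$ which $Z_j$ takes at $x_j$. By Lemma 2.5 there is an absolute integer constant $c_0$ such that every profile $U$ satisfies

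$$U(y+D)\le U(y)+U'(y)D+\tfrac12U''(y)D^2+(c_0-1)\tau D^2U(y)\qquad(|D|\le2\tau). \tag{12}$$

A second absolute constant $c_1$ is chosen in the proof below.

**Algorithm HEDGE**

INPUT: The blocks, the profiles $U_t$, and the bits $x_1,\dots,x_d$, revealed one at a time.

OUTPUT: The capital after each step.

Start with $C_0=(1+2c_1/K)\,U_0(y_0)$. For $t=1,\dots,h$ put $U=U_t$ and proceed as follows.

1. If $B_t=\{j\}$ is heavy, multiply the capital by $U(y+z_j)/\mathbb EU(y+Z_j)$, where $y$ is the position before the step.

2. If $B_t$ is light, process it in *rounds*. At the start of a round, with position $y$ and capital $C$, compute
$$\alpha_1=\frac{U'(y)}{U(y)},\qquad\alpha_2=\frac{U''(y)}{2U(y)},\qquad\gamma_j=\frac{U(y+w_j)}{U(y)}\quad\text{(once for each class)}.$$
Let $J$ be the set of indices processed so far in this round, and let $D=\sum_{j\in J\cap T}z_j$. The current capital is $C\,M_TM_H$, where
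$$M_T=1+\alpha_1D+(\alpha_2+c_0\tau)(D^2-\Delta_J),$$
$$M_H=\prod_{j\in J\cap H}\Big(1+\big((1+\kappa)\gamma_j-1\big)(x_j-p_j)\Big).$$
The round ends, and is called *interrupted*, as soon as $|D|>r$ or a *jump* occurs, that is, $x_j=1$ for some $j\in H$. Otherwise it ends with the block.

3. If a round ends with capital at least 1, keep the capital constant from then on.

**Theorem 2.13** *The event "$\psi>b$" has a fair estimator with $C_0\lesssim q$ and cost $O(d+|H|\log K)+K^{O(1)}$. For sorted weights the cost is $O(d)+K^{O(1)}$.*

**Proof.** We show that HEDGE is such an estimator.

**Claim 1:** *Each step changes the capital by $s_j(x_j-p_j)$, where $s_j$ is known before $x_j$. Within a round, $s_j$ is computed in constant time.*

*Proof.* In a heavy block the multiplier is an affine function of $x_j$ with mean 1. Within a round, an index $j\in H$ has the stake $CM_TM_H\big((1+\kappa)\gamma_j-1\big)$. For $j\in T$, the identity $(x_j-p_j)^2-v_j=(1-2p_j)(x_j-p_j)$ shows that the stake is

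$$CM_H\Big(\alpha_1w_j+(\alpha_2+c_0\tau)\big(2Dw_j+(1-2p_j)w_j^2\big)\Big).$$

Here $D$, $M_T$ and $M_H$ are the values before the step. They and $\Delta_J$ are updated in constant time. This proves Claim 1.

Consider a round which started at $y$ and has reached $y'$. Define its *gain* and its *drift* by

$$\Gamma=\ln(M_TM_H)-\ln\frac{U(y')}{U(y)},\qquad\Theta_J=\sum_{j\in J}\frac{G_jU(y)}{U(y)}.$$

By (8), and because $p_j$ and $p_j\gamma_j$ are $O(a_j)$ for $j\in J\cap H$ by Lemmas 2.11 and 2.12,

$$\Theta_J=\alpha_2\Delta_J+\sum_{j\in J\cap H}p_j(\gamma_j-1)+O(\tau\Delta_J)=O(a_J). \tag{13}$$

**Claim 2:** *$M_T$ and $M_H$ are positive. As long as no jump has occurred in the round,*

$$\Gamma\ge\tfrac12\tau D^2-\Theta_J-O(\tau\Delta_J+\kappa a_J)\ge\tfrac12\tau D^2-O(\eta). \tag{14}$$

*An interrupted round has gain at least $K\eta/3$.*

*Proof.* We always have $|D|\le r+\tau\le2\tau$. Put $\rho=U(y+D)/U(y)=1+O(\tau)$. By (12),

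$$M_T\ge\rho+\tau D^2-(\alpha_2+c_0\tau)\Delta_J.$$

Use $\ln(1+u)\ge u-u^2$ for $|u|\le\frac12$, together with $\alpha_2=O(1)$ and $\Delta_J\le\tau^2$. This gives

$$\ln(M_T/\rho)\ge\tfrac12\tau D^2-\alpha_2\Delta_J-O(\tau\Delta_J).$$

An index $j\in H$ with $x_j=0$ contributes the factor $1-p_j(\gamma_j-1)-\kappa p_j\gamma_j=1+O(a_j)$ to $M_H$. Since $a_j\le\eta\le\kappa$, its logarithm is at least $-p_j(\gamma_j-1)-O(\kappa a_j)$. Before a jump we have $y'=y+D$, so (14) follows from (13).

If the round is interrupted because $|D|>r$, then (14) gives

$$\Gamma\ge\tfrac12\tau r^2-O(\eta)=\tfrac12K\eta-O(\eta)\ge K\eta/3.$$

Suppose it is interrupted by a jump at $j$. Then $|D|\le r$. By (14) and Lemma 2.5, $M_TM_H\ge e^{-O(r)}$ just before the jump. The jump contributes the factor

$$p_j+(1-p_j)(1+\kappa)\gamma_j\ge(1-\eta)(1+\kappa)\gamma_j.$$

On the other hand $U(y')=U(y+w_j+D)\le e^{O(r)}\gamma_jU(y)$. Hence

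$$\Gamma\ge\ln(1+\kappa)-O(r)\ge\kappa/2\ge K\eta/3.$$

This proves Claim 2.

**Claim 3:** *Consider the end of a round in $B_t$, or the end of a heavy block $B_t$, at a time when rule 3 has not been applied before. If $\ell$ rounds have been interrupted so far, then $C\ge e^{\ell K\eta/4}\,U_t(y)$.*

*Proof.* We follow the quantity $\Phi=\ln(C/U_t(y))$. On entering $B_t$, its denominator changes from $U_{t-1}$ to $U_t$. By (9), a heavy block does not decrease $\Phi$. On entering a light block $B=B_t$ at position $y$, by (7), (9) and (13), $\Phi$ changes by

$$\ln\frac{U_{t-1}(y)}{U_t(y)}\ge\ln(1+\Theta_B)\ge\Theta_B-O(a_B^2)\ge-O(\eta), \tag{15}$$

where $\Theta_B$ is evaluated at $y$. Each round then changes $\Phi$ by its gain.

If no round of $B$ is interrupted, there is only one round, and it ends with $J=B$. The drifts in (14) and (15) cancel. So the block decreases $\Phi$ by at most $O(\tau\Delta_B+\kappa a_B)$. Over all such blocks the loss is $O(\tau V+\kappa A)=O(1/K)$. Choose the integer $c_1$ so that this loss is at most $c_1/K$. It is then covered by the initial value $\Phi=\ln(1+2c_1/K)\ge c_1/K$.

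In any other light block the first round is interrupted, and only the last round can be uninterrupted. Suppose that at the end of some round, $\ell'\ge1$ rounds of this block have been interrupted. By (15) and Claim 2, the block has so far increased $\Phi$ by at least $\ell'K\eta/3-O(\eta)\ge\ell'K\eta/4$. Adding up proves Claim 3.

If rule 3 is applied, the final capital is at least 1. Otherwise Claim 3 and (6) show that it is at least $U_h(y)=g(y)\ge\mathbf 1[\psi>b]$. Thus HEDGE is a fair estimator, and $C_0\lesssim q$ by Lemma 2.12.

Since $U_t\ge2^{-K}$, Claim 3 also shows that rule 3 is applied at the latest when $\ell\ge4/\eta$. So for every $x$ there are at most $h+4/\eta+1=K^{O(1)}$ rounds. Each round and each heavy block needs $K^{O(1)}$ time for its coefficients. With Claim 1 and the preprocessing of Sections 2.3 and 2.4, this gives the stated cost.

It remains to bound the encoding lengths. An atom of $Y_t$ is a sum of at most $h$ atoms of the variables $Z_B$. The product of common denominators for the laws of these variables is a common denominator for the law of $Y_t$. A position is a sum of at most $d+1$ numbers of polynomial length. Hence all coefficients have length polynomial in $K$ and the input length. The capital is a product of $d+K^{O(1)}$ factors of such length. □

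**Theorem 2.14** *(Algorithmic Union Bound) There is an absolute constant $c$ such that the following holds for all rational $w_{ij}$, $b_i$, $p_j$ and $0<\epsilon<1$, with $\Lambda=1/\epsilon+\log_22m$. In*

$$O(n+N\log\Lambda+m\Lambda^c)$$

*time one can deterministically construct $x\in\{0,1\}^n$ at which at most*

$$\Big(1+\frac\epsilon3\Big)\sum_{i=1}^m\mathbb P(E_i^c)+\frac\epsilon3$$

*of the events $E_i$ fail. In particular, if (1) holds, then $x\in\bigcap_iE_i$.*

*The time is $O(n+N+m\Lambda^c)$ if the nonzero weights of each row are supplied in sorted order. It is also $O(n+N+m\Lambda^c)$ if all $p_j$ lie in $[p_*,1-p_*]$ for a fixed $p_*>0$, with an implied constant depending on $p_*$.*

**Proof.** Take $K=\lceil c_2\Lambda\rceil$, where $c_2$ is a large absolute constant, and apply Theorem 2.13 to each row. The initial capitals sum to at most

$$(1+O(1/K))\sum_i\mathbb P(E_i^c)+O(m2^{-K})\le\Big(1+\frac\epsilon3\Big)\sum_i\mathbb P(E_i^c)+\frac\epsilon3.$$

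Under (1) this is less than 1. Lemma 2.4 now gives the first part.

If a row is sorted, one merge restores the order after the sign changes at the beginning of Section 2.3. If all $p_j$ lie in $[p_*,1-p_*]$, then $|H|\le2L/p_*$ in each row, so the term $|H|\log K$ is absorbed in $O(\Lambda^c)$. □

**Remark** Suppose that integer division, shifts and bitwise operations on numbers of polynomial length are also allowed at unit cost. After clearing denominators, each row can then be sorted in linear time by packed sorting [1]. On such a machine the factor $\log\Lambda$ disappears for all inputs.

Under hypothesis (2) the term $m\Lambda^c$ can be avoided. One only has to perform Hoeffding's linearization [11] before defining the estimator. The device is familiar (compare Young [24]). We include the argument because it improves the running times of Theorems 2.10 and 2.11 of [22] without any condition on $m$, $n$ and $\epsilon$.

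**Theorem 2.15** *Let $w_{ij}\in[0,1]$ and $\lambda_i>0$ be rational. Let each $E_i$ be "$\psi_i\le\mathbb E\psi_i+\lambda_i$" or "$\psi_i\ge\mathbb E\psi_i-\lambda_i$", and let $f_i$ be an applicable one of the three exponential bounds in Theorem 2.1. If (2) holds, a point of $\bigcap_iE_i$ can be constructed in $O(mn+m\log\frac1\epsilon)$ time.*

**Proof.** Consider one row, with mean $\mu$, threshold $b$ and bound $f$. If $\mu$ or $b$ lies outside $(0,n)$, the event is certain and can be dropped. Otherwise put $s=\frac{b(n-\mu)}{\mu(n-b)}$ and

$$C_l=C_0\prod_{j\le l}\frac{1+(s-1)w_jx_j}{1+(s-1)w_jp_j}.$$

Each factor is rational, is affine in $x_j$, and has mean 1. By convexity the numerator is at least $s^{w_jx_j}$. By the inequality of arithmetic and geometric means, the product of all denominators is at most $(1+(s-1)\mu/n)^n=s^bf^*$. If the event fails, then $s^{\psi}\ge s^b$, so $C_n\ge C_0/f^*$. Hence every rational $C_0\ge f$ gives a fair estimator.

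We have $f=e^{-z}$ with $z$ rational and $0\le z\le2n$. Let $1/C_0$ be the Taylor polynomial of $e^z$ of a degree $O(n+\log\frac1\epsilon)$ for which the remainder is at most $\epsilon$. Then $f\le C_0\le(1+\epsilon)f$. The initial capitals sum to less than 1, and Lemma 2.4 applies. □

### 2.6 Multivalued Random Variables

Let $X_1,\dots,X_n$ now be independent dice with positive rational face probabilities and $n'$ faces in total. Let each $\psi_i$ be a rational linear combination of indicators $\mathbf 1[X_j=a]$ which involves at most one face of each die. This includes the setting of [22, Section 2.5], used there for resource constrained scheduling. Again $N$ is the number of nonzero coefficients.

**Theorem 2.16** *If (1) holds, an outcome in $\bigcap_iE_i$ can be constructed in $O(n'+N\log\Lambda+m\Lambda^c)$ time.*

**Proof.** The indicators in one row are independent Bernoulli variables, so Theorem 2.13 applies to it. When die $j$ is due, let $S_a$ be the total stake on its face $a$. If face $a$ is chosen, the total capital changes by $S_a-\sum_{a'}\mathbb P(X_j=a')S_{a'}$. This is nonpositive for a face minimizing $S_a$. The rest is as in Theorem 2.14. □

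## 3 Integer Programming

### 3.1 Rounding with Sharper Tail Inequalities

In this subsection $W$ is a rational $m\times n$ matrix with $N$ nonzero entries, and $m\ge4$.

Consider the program $\max\{u^Tx:\ Wx\le b,\ x\in\{0,1\}^n\}$ with rational $b$ and rational $u\in[0,1]^n$. Suppose we wish to round a fractional vector $p$ and lose at most 1 in the objective. Hoeffding's bound for a larger loss is $e^{-2/n}$, so (2) leaves a budget of at most $2/n$ for all the constraints. Hypothesis (1) leaves a constant.

**Corollary 3.1** *Let $X$ be the independent randomized rounding of a rational vector $p\in[0,1]^n$, and suppose that $\sum_i\mathbb P((WX)_i>b_i)\le\frac1{14}$. Then a $0$–$1$ vector $x$ with $Wx\le b$ and $u^Tx\ge u^Tp-1$ can be constructed in $O((N+n)\log\log m)+m(\log m)^{O(1)}$ time.*

**Proof.** Feige [6] proved that a sum $Y$ of independent nonnegative variables, each of mean at most 1, satisfies $\mathbb P(Y<\mathbb EY+1)\ge\frac1{13}$. For $Y=\sum_ju_j(1-X_j)$ this gives $\mathbb P(u^TX<u^Tp-1)\le\frac{12}{13}$. Add the objective as a further row, and use Theorem 2.14 with $\epsilon=\frac1{13}-\frac1{14}$. □

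For balancing the rows $W_i$ by signs, Hoeffding's inequality leads to the bound $\|W_i\|_2\sqrt{2\ln2m}$. The Gaussian tail has a smaller second-order term, and this too can be attained.

**Corollary 3.2** *In $O(n+N)+m(\log m)^{O(1)}$ time one can construct $\chi\in\{-1,1\}^n$ with*

$$|W_i\chi|\le\|W_i\|_2\sqrt{2\ln m-\ln\ln m+3}\qquad(i=1,\dots,m).$$

**Proof.** Discard the zero rows. Bentkus and Dzindzalieta [2], sharpening a result of Pinelis [18], proved that uniformly random signs satisfy $\mathbb P(W_i\chi\ge t\|W_i\|_2)\le3.18\,\mathbb P(G\ge t)$, where $G$ is standard normal. Take $t^2=2\ln m-\ln\ln m+2\ge\ln m$. The $2m$ one-sided failure probabilities sum to at most

$$2m\cdot3.18\,\frac{e^{-t^2/2}}{t\sqrt{2\pi}}\le\frac{6.36}{e\sqrt{2\pi}}<0.95.$$

If row $i$ has $d_i$ nonzero entries, then $\|W_i\|_2/\|W_i\|_\infty\in[1,\sqrt{d_i}]$. So bisection finds rational thresholds between $t\|W_i\|_2$ and $\sqrt{t^2+1}\,\|W_i\|_2$ within the stated time. Apply Theorem 2.14 with $\chi_j=2X_j-1$, $p_j=\frac12$ and $\epsilon=\frac1{20}$. □

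### 3.2 A Negative Result

Hypothesis (1) cannot be relaxed to $\epsilon=0$, as the events "$X_1\le0$" and "$X_1\ge1$" show. Nor can Theorem 2.14 have the logarithmic dependence on $1/\epsilon$ of Theorem 2.15, unless P = NP.

**Theorem 3.3** *Let $m=2$ and $p_j=\frac12$ for all $j$. Unless P = NP, no deterministic algorithm finds a point of $E_1\cap E_2$ under hypothesis (1) in time polynomial in the input length and $\log\frac1\epsilon$.*

**Proof.** For a SUBSET SUM instance $w_1,\dots,w_n,b$, let $E_1$ be "$\psi\le b$" and let $E_2$ be "$\psi\ge b$". Then

$$\mathbb P(E_1^c)+\mathbb P(E_2^c)=1-\mathbb P(\psi=b).$$

So (1) holds with $\epsilon=2^{-n}$ exactly when the instance is solvable. Running the supposed algorithm up to its time bound and checking its output would decide the instance in polynomial time. □

## 4 Conclusion

(a) For fixed $\epsilon$ and rows of at least polylogarithmic length $\Lambda^c$, the union bound with true probabilities can be derandomized within a factor $O(\log\log m)$ of the time needed to read the input. This factor comes only from the partial sorting in Lemma 2.10. We do not know whether it is necessary when only arithmetic and comparisons are allowed.

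(b) We made no attempt to optimize $c$, and the algorithm is not practical as it stands. The best polynomial dependence on $1/\epsilon$ remains open.

(c) Hypothesis (1) implies $\mathbb P(\bigcap_iE_i)\ge\epsilon$, but not conversely. We make no claim under this weaker assumption. It includes the problem of deterministically finding a satisfying assignment of a CNF formula with many satisfying assignments.

## References

[1] S. Albers, T. Hagerup; Improved parallel integer sorting without concurrent writing. *Inform. and Comput. 136 (1997), 25–51.*

[2] V. Bentkus, D. Dzindzalieta; A tight Gaussian bound for weighted sums of Rademacher random variables. *Bernoulli 21 (2015), 1231–1237.*

[3] S. Chatterjee; A general method for lower bounds on fluctuations of random variables. *Ann. Probab. 47 (2019), 2140–2171.*

[4] L. Devroye, G. Lugosi; Local tail bounds for functions of independent random variables. *arXiv:0712.1686.*

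[5] B. Doerr; Generating randomized roundings with cardinality constraints and derandomizations. *Proc. STACS 2006.*

[6] U. Feige; On sums of independent random variables with unbounded variance and estimating the average degree in a graph. *SIAM J. Comput. 35 (2006), 964–984.*

[7] W. Fernandez de la Vega, G. S. Lueker; Bin packing can be solved within $1+\epsilon$ in linear time. *Combinatorica 1 (1981), 349–355.*

[8] M. Ghaffari, C. Grunau; Work-efficient parallel derandomization II: optimal concentrations via bootstrapping. *Proc. STOC 2024; arXiv:2311.13771.*

[9] J. Giliberti, D. G. Harris; Improved parallel derandomization via finite automata with applications. *Proc. ESA 2025; arXiv:2411.18028.*

[10] P. Gopalan, A. Klivans, R. Meka; Polynomial-time approximation schemes for knapsack and related counting problems using branching programs. *arXiv:1008.3187.*

[11] W. Hoeffding; Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc. 58 (1963), 13–30.*

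[12] C. Jin, J. Park, B. Saha; Faster deterministic approximation for counting knapsack. *arXiv:2610.14595.*

[13] C. Jin, J. Park, B. Saha; A nearly linear-time FPRAS for counting knapsack. *arXiv:2612.19605.*

[14] N. Karmarkar, R. M. Karp; An efficient approximation scheme for the one-dimensional bin-packing problem. *Proc. FOCS 1982, 312–320.*

[15] R. M. Karp, R. Motwani, P. Raghavan; Deferred data structuring. *SIAM J. Comput. 17 (1988), 883–902.*

[16] N. Keller, O. Klein; Biased halfspaces, noise sensitivity, and local Chernoff inequalities. *arXiv:1710.07429.*

[17] C. McDiarmid; On the method of bounded differences. *Surveys in Combinatorics 1989, London Math. Soc. Lecture Notes 141, 148–188.*

[18] I. Pinelis; Extremal probabilistic problems and Hotelling's $T^2$ test under a symmetry condition. *Ann. Statist. 22 (1994), 357–368.*

[19] P. Raghavan; Probabilistic construction of deterministic algorithms: approximating packing integer programs. *J. Comput. System Sci. 37 (1988), 130–143.*

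[20] R. A. Servedio; Every linear threshold function has a low-weight approximator. *Comput. Complexity 16 (2007), 180–209.*

[21] G. Shafer, V. Vovk; *Probability and Finance: It's Only a Game!* Wiley (2001).

[22] A. Srivastav, P. Stangier; Algorithmic Chernoff-Hoeffding inequalities in integer programming. *Random Structures and Algorithms 8 (1996), 27–58.*

[23] D. Štefankovič, S. Vempala, E. Vigoda; A deterministic polynomial-time approximation scheme for counting knapsack solutions. *SIAM J. Comput. 41 (2012), 356–366.*

[24] N. E. Young; Randomized rounding without solving the linear program. *Proc. SODA 1995, 170–178.*
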